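# Local background knowledge is shellable: optimal default completion of causal graphs with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data and local background knowledge usually leave many maximal ancestral graphs (MAGs) possible, so a method that needs one graph must fill in the rest by default. We ask *whether this can be done so that every MAG has a unique minimal explanation*, that is, a unique minimal piece of local knowledge that selects it. We prove that it can, in polynomial time, in every Markov equivalence class, with or without selection bias. In geometric terms, the consistent pieces of local knowledge form a shellable simplicial complex. The analogous statement for directed acyclic graphs is false. The explanations have optimal worst-case size, equal to the largest number $\kappa$ of variables whose local structures can be chosen independently. We give two applications. The first is a set of counting identities and a stronger transformational characterization of Markov equivalence. The second is a polynomial-time method that predicts the local structure of a random variable from those of $m$ others with expected error at most $\kappa/(m+1)$, which is optimal up to an absolute constant in every class.

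**Keywords:** Causal discovery, Background knowledge, Latent variables, Partial ancestral graph, Shellability

## 1. Introduction

Causal graphs are used to anticipate the effects of actions that have not been tried. When some variables are latent, the relations among the observed ones are described by a *maximal ancestral graph* (MAG) [2]. Conditional independences determine only its Markov equivalence class, represented by a *partial ancestral graph* (PAG) [3].

The class can be narrowed by *background knowledge* (BK). Wang, Qin and Zhou [1] studied *local* BK, which specifies all the edge marks at each variable it concerns. This is the form of knowledge supplied by an intervention on that variable. They found all the marks that such BK forces. They also showed that the MAGs agreeing with it are connected by single mark changes. When one MAG is needed, their construction settles the remaining marks with some arbitrary choices.

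A systematic alternative is to rank the MAGs in advance and return the first one that agrees with the BK. One would then like to know which statements are responsible for the answer. This raises the following problem: *can the MAGs be ranked so that the answer always rests on a unique minimal part of the local BK, and how small can that part be?*

For directed acyclic graphs (DAGs) no such ranking exists. Of $X\to Y$ and $X\leftarrow Y$, the one ranked second is selected by its statement about $X$, and also by its statement about $Y$, but not by empty BK.

In this paper, we show that the obstruction disappears once latent variables are allowed. We construct a ranking in which each MAG has a set of *exceptions*. The MAG is selected by exactly those parts of its own description that include the exceptions. The exceptions can moreover be undone independently of one another, which makes their number optimal in the worst case.

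Two applications follow. One concerns counting MAGs and moving between them. The other concerns predicting experiments that have not been performed, including those whose outcome is not identifiable.

The contributions are as follows.

1. We give a ranking with unique minimal explanations, a polynomial-time algorithm for it, and a min–max theorem showing that it is optimal.
2. We derive inequalities and an identity for the numbers of consistent pieces of local BK. We also strengthen the connectivity theorem of [1] for moves at one variable, and extend it to selection bias.
3. We determine, for every PAG and up to an absolute constant, the best error rate for predicting local structures. We attain it in polynomial time with a MAG of the class.

**Related works.** Complete orientation rules are known for DAGs with arbitrary BK [4], for PAGs without BK [3], and for local BK [1,5]. General BK is studied in [6], and complete identification from it is NP-hard [7]. These results concern the marks that are forced, whereas ours concern the marks that are not. The closest structural results are the connectivity theorems of Zhang and Spirtes [8], Tian [9] and [1, Proposition 3].

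Several of our notions come from other fields. A ranking with unique minimal explanations is a *shelling* [10]. In learning theory, selecting the first consistent hypothesis underlies order compression schemes [11] and preference-based teaching [12]. Chalopin et al. [13] related shellings to compression for binary classes. Our $\kappa$ is the Natarajan dimension [14] of the equivalence class, and we show that it equals the dimension of Daniely and Shalev-Shwartz [15]. General learning theory does not give our results: these dimensions can be arbitrarily far apart [16], learners may have to leave the class [15], and small compression schemes need not exist [17].

## 2. Preliminary

A *mixed graph* is a simple graph with a mark, arrowhead or tail, at each end of each edge. The symbol $*$ stands for any mark. The graph is *ancestral* if two conditions hold:

- if the edge $XY$ has an arrowhead at $X$, there is no directed path from $X$ to $Y$;
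- there is no arrowhead at any endpoint of an undirected edge.

Each vertex is its own ancestor and descendant. We use the following consequence of the definition [18, Lemma 2.2].

**(T)** If $Z\ {*\!\!\to}\ X\to Y$ in an ancestral graph and $Z,Y$ are adjacent, then $Z\ {*\!\!\to}\ Y$. If also $Z\to X$, then $Z\to Y$.

A *collider path* is a path on which every non-endpoint has arrowheads on both of its edges. A single edge is a collider path. A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if every non-endpoint is an ancestor of an endpoint. An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent vertices [2].

Throughout, $\mathcal P$ is the PAG of a Markov equivalence class (MEC) on a vertex set $\mathbf V$ of size $d\ge1$. It shows the marks common to the MEC and has circles elsewhere. We use two published facts.

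**(F1)** Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths [19]. In particular, they have the same unshielded colliders.

**(F2)** If $Z\ {*\!\!\to}\ X\ {\circ\!\!-\!\!*}\ Y$ in $\mathcal P$, then $Z\ {*\!\!\to}\ Y$ in $\mathcal P$. If also $Z\to X$, then the edge $ZY$ has no arrowhead at $Z$ [3, Lemma A.1].

We treat two settings together. *With selection bias*, $\mathcal C$ is the whole MEC. *Without selection bias*, which is the setting of [1], $\mathcal C$ consists of the members with no undirected edge and is assumed nonempty.

We write $(X,Y)$ for an arrowhead at $X$ on the edge $XY$. A mixed graph on the skeleton of $\mathcal P$ is identified with its set of arrowheads. The set of arrowheads of $\mathcal P$ is $\mathcal A_0$. By (F1), it contains the arrowheads at the non-endpoints of every minimal collider path of the MEC.

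A vertex is *simplicial* if its neighbors are pairwise adjacent. Every chordal graph has one. The maximal cliques of a chordal graph can be ordered so that each meets the union of its predecessors inside one predecessor [20].

## 3. A ranking with unique minimal explanations

We state the results and the algorithm in Section 3.1 and prove them in Section 3.2. Three auxiliary lemmas are proved in Appendix A.

### 3.1. Our results

**Definition 1 (local BK).** A *statement* at $X$ specifies the mark at $X$ on every edge containing $X$. *Local BK on* $\mathbf S\subseteq\mathbf V$ is a set $\mathcal B$ consisting of one statement at each vertex of $\mathbf S$. We write $\mathcal M(X)$ for the statement of a MAG $\mathcal M$ at $X$, and $\mathcal M(\mathbf S)$ for its statements on $\mathbf S$. The MAG *agrees with* $\mathcal B$ if $\mathcal B\subseteq\mathcal M(\mathbf V)$. The BK is *consistent* if some MAG in $\mathcal C$ agrees with it.

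**Theorem 1.** *There are a total order on $\mathcal C$ and, for each $\mathcal M\in\mathcal C$, a set of exceptions $\mathcal E(\mathcal M)\subseteq\mathcal M(\mathbf V)$ with the following properties.*

**(Unique)** *$\mathcal M$ is the first MAG that agrees with $\mathcal B$ if and only if $\mathcal E(\mathcal M)\subseteq\mathcal B\subseteq\mathcal M(\mathbf V)$.*

**(Independent)** *Each $\sigma\in\mathcal E(\mathcal M)$ has an alternative $\sigma^-\neq\sigma$ at the same vertex. Replacing any nonempty set of exceptions by their alternatives, and changing nothing else, gives an earlier MAG in $\mathcal C$.*

**(Efficient)** *Given $\mathcal P$ and consistent $\mathcal B$, Algorithm 1 returns the first MAG that agrees with $\mathcal B$, together with its exceptions, in polynomial time.*

The consistent pieces of local BK form a simplicial complex $\Delta$, whose facets are the sets $\mathcal M(\mathbf V)$. Proposition 3 of [1] implies that the facets containing any given face are connected through faces of codimension one. Theorem 1 gives much more.

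**Corollary 1.** *The complex $\Delta$ is shellable. Without selection bias it is contractible.*

Next we determine how many exceptions are needed.

**Definition 2 (free set).** A set $\mathbf T\subseteq\mathbf V$ is *free* if there are two distinct statements at each of its vertices such that all $2^{|\mathbf T|}$ combinations are consistent. The largest size of a free set is denoted by $\kappa$.

**Theorem 2.** *For $\mathbf T\subseteq\mathbf V$, the following are equivalent.*

1. *$\mathbf T$ is the set of vertices of $\mathcal E(\mathcal M)$ for some $\mathcal M\in\mathcal C$.*
2. *There are two distinct statements at each vertex of $\mathbf T$, and one at every other vertex, such that all $2^{|\mathbf T|}$ combinations are MAGs in $\mathcal C$.*
3. *$\mathbf T$ is free.*
4. *There is a nonempty family of consistent local BK on $\mathbf T$ such that, for every member and every $X\in\mathbf T$, another member differs from it exactly at $X$.*

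*Moreover, with $\lhd$ ranging over all total orders on $\mathcal C$,*
$$\min_{\lhd}\ \max_{\mathcal M\in\mathcal C}\ \min\{|\mathcal B|:\mathcal M\text{ is the }\lhd\text{-first MAG that agrees with }\mathcal B\}=\kappa,$$
*and the order of Theorem 1 attains the minimum.*

We now describe the construction. Its state is a set of arrowheads that have already been decided.

**Definition 3 (stable set).** Let $\mathcal A$ be a set of arrowheads. An edge is a *line* if $\mathcal A$ has no arrowhead on it. A *block* is a connected component of the graph on $\mathbf V$ formed by the lines. A walk $V_0,\dots,V_m$ is *forward* if $(V_i,V_{i+1})\notin\mathcal A$ for all $i<m$. The set $\mathcal A$ is *stable* if

- **(S0)** $\mathcal A_0\subseteq\mathcal A\subseteq\mathcal M$ for some $\mathcal M\in\mathcal C$;
- **(S1)** if $(X,Y)\in\mathcal A$, there is no forward walk from $X$ to $Y$;
- **(S2)** if $(X,Z)\in\mathcal A$ and $XY$ is a line, then $Z$ and $Y$ are adjacent.

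Without selection bias, every vertex is called *active*. With selection bias, a vertex is *active* if $\mathcal A$ has an arrowhead at it. In either setting, an active vertex lies on no undirected edge of a MAG in $\mathcal C$ that contains $\mathcal A$.

The next two lemmas are versions, for arrowheads only, of the balanced and chordal properties and of the update step in [1].

**Lemma 1.** *The set $\mathcal A_0$ is stable. Every stable set $\mathcal A$ has the following properties.*

*(a) A closed forward walk consists of lines, and every edge inside a block is a line.*

*(b) If $(X,Z)\in\mathcal A$ and $XY$ is a line, then $(Y,Z)\in\mathcal A$. If also $(Z,X)\in\mathcal A$, then $(Z,Y)\in\mathcal A$. In particular, all or none of the vertices of a block are active.*

*(c) In a MAG of the MEC, a collider path inside a block has adjacent endpoints.*

*(d) A block of active vertices is chordal.*

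Call a statement *directed* if it occurs in some MAG in $\mathcal C$ and, in the setting with selection bias, has at least one arrowhead.

**Lemma 2.** *Let $\sigma$ be a directed statement at $X$. The set $\mathbf D(\sigma)$ of descendants of $X$ is the same in all MAGs in $\mathcal C$ that have $\sigma$.*

*If one of these MAGs contains a stable set $\mathcal A$, there is a stable set $\mathcal A[\sigma]\supseteq\mathcal A$ such that*

*(a) every MAG in $\mathcal C$ that contains $\mathcal A$ and has $\sigma$ contains $\mathcal A[\sigma]$;*

*(b) $\mathcal A[\sigma]$ contains the arrowheads of $\sigma$ and has no line at $X$;*

*(c) $\mathcal A[\sigma]$ contains $(Y,Z)$ for all adjacent $Y\in\mathbf D(\sigma)\setminus\{X\}$ and $Z\notin\mathbf D(\sigma)\setminus\{X\}$.*

*Both $\mathbf D(\sigma)$ and $\mathcal A[\sigma]$ are computed by deterministic polynomial-time procedures.*

Order the directed statements by $|\mathbf D(\sigma)|$, breaking ties lexicographically, and denote this order by $\prec$. Also fix a numbering of the vertices.

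**Definition 4 (default).** Relative to a stable set $\mathcal A$, an arrowhead $(X,Y)$ is *expected* if it belongs to $\mathcal A$, or if $X$ is active and $XY$ is a line. Otherwise it is *surplus*. A statement is *irregular* if it has a surplus arrowhead, and *regular* if not. The *default* $\delta(X)$ is the statement whose arrowheads are exactly the expected ones at $X$.

**Algorithm 1** (default completion).

**Input:** $\mathcal P$ and consistent local BK $\mathcal B$.

Set $\mathcal A\leftarrow\mathcal A_0$ and $\mathcal E\leftarrow\emptyset$, and repeat the following round.

1. If $\mathcal B$ has an irregular statement, select the $\prec$-largest one *(type 2)*.
2. Otherwise, if some active vertex lies on a line, let $X$ be the first such vertex that is simplicial in its block. If $\mathcal B$ has a statement at $X$ other than $\delta(X)$, select it *(type 1)*. If not, select $\delta(X)$ *(type 0)*.
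3. Otherwise, **return** the graph $\mathcal A$ and the set $\mathcal E$ *(type 0)*.
4. Let $\sigma$ be the selected statement. Add it to $\mathcal E$ if the type is 1 or 2. Set $\mathcal A\leftarrow\mathcal A[\sigma]$.

The *key* of a round consists of its type and its selected statement, if any. Keys arising from the same state $\mathcal A$ are compared first by type and then by $\prec$. Only one of them has type 0.

The *run of* $\mathcal M$ is the run on the input $\mathcal M(\mathbf V)$. We define $\mathcal E(\mathcal M)$ as the set it returns. Two MAGs are ranked by the keys of the first round in which their runs differ.

**Example 1.** Let $\mathcal P$ be $A\ {\circ\!\!-\!\!\circ}\ B\ {\circ\!\!-\!\!\circ}\ C$ without selection bias, with the numbering $A,B,C$.

| Rank | MAG | Exception |
|---|---|---|
| 1 | $A\leftarrow B\leftarrow C$ | none |
| 2 | $A\leftarrow B\leftrightarrow C$ | at $C$, type 2 |
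| 3 | $A\leftarrow B\to C$ | at $B$, type 1 |
| 4 | $A\leftrightarrow B\to C$ | at $B$, type 2 |
| 5 | $A\to B\to C$ | at $A$, type 1 |

For instance, the BK that $A$ and $C$ both have arrowheads selects the second MAG, and only the statement at $C$ is responsible.

The value of $\kappa$ has a simple form in one important case, but not in general.

**Proposition 1.** *Without selection bias, if every edge of $\mathcal P$ is ${\circ\!\!-\!\!\circ}$ and the skeleton has $r$ maximal cliques, then $\kappa=d-r$.*

**Proposition 2.** *Computing $\kappa$ from $\mathcal P$ is NP-hard in both settings.*

The quantity $d-r$ also appears in the lower bound of Porwal et al. [21] on the number of interventions needed to orient a DAG.

**Discussion.** Algorithm 1 attains the bound $\kappa$ without computing it. Locality is essential for its efficiency: for general BK, it is NP-hard to decide whether two given arrowheads occur together in a member of the MEC [7, Lemma 1]. Marks filled in by default are of course not identified. Section 5 quantifies how often they are wrong.

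### 3.2. Proofs for Section 3.1

#### 3.2.1. Two moves at a single vertex

We use the following test for membership in the MEC.

**Lemma 3.** *Let $\mathcal H\supseteq\mathcal A_0$ be an ancestral graph on the skeleton of $\mathcal P$. If every minimal collider path of $\mathcal H$ is a collider path in some MAG of the MEC, then $\mathcal H$ is a MAG of the MEC.*

Let $\mathcal A$ be stable and let $\mathcal M\in\mathcal C$ contain it. A vertex is *top* in $\mathcal M$ if its statement is irregular and those of its proper ancestors are regular. Irregular statements of $\mathcal M$ are directed, and a proper ancestor has strictly more descendants. Hence **the $\prec$-largest irregular statement of $\mathcal M$ is at a top vertex.**

**Lemma 4.** *Each of the following changes turns $\mathcal M$ into a MAG in $\mathcal C$ that contains $\mathcal A$.*

*(a) Delete the surplus arrowheads at a top vertex $X$.*

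*(b) When all statements of $\mathcal M$ are regular, replace $\mathcal M(X)$ by $\delta(X)$, where $X$ is active and simplicial in its block.*

**Proof.** Denote the new graph by $\mathcal H$. It contains $\mathcal A$, so its directed paths are forward.

(a) Every collider path of $\mathcal H$ is one of $\mathcal M$. By Lemma 3, it suffices to show that $\mathcal H$ is ancestral and that no undirected edge is created in the setting without selection bias.

Suppose $X$ is active. A surplus arrowhead $(X,Y)$ is neither in $\mathcal A$ nor on a line, so $(Y,X)\in\mathcal A$. Thus $X\leftrightarrow Y$ becomes $X\to Y$, and no undirected edge appears.

Assume that $(U,W)\in\mathcal H$ and that $\mathcal H$ has a directed path from $U$ to $W$. The path uses a new edge $X\to Y$, so $U$ is an ancestor of $X$ in $\mathcal M$. Therefore $(U,W)$ is expected. By (S1) it is not in $\mathcal A$, so $UW$ is a line. This line and the path form a closed forward walk through the non-line $XY$, contrary to Lemma 1(a).

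Now suppose $X$ is inactive, which happens only with selection bias. All arrowheads at $X$ are deleted. No directed path of $\mathcal H$ enters $X$, so the first ancestral condition is preserved. A new undirected edge comes from an edge $U\to X$ of $\mathcal M$. This edge is a line, so $U$ is inactive. The statement at $U$ is regular and therefore has no arrowhead. The second condition is preserved as well.

(b) The change turns some edges $X\to Y$, all of them lines, into $X\leftrightarrow Y$. By Lemma 1(a), a directed path of $\mathcal H$ from $X$ to such a $Y$ would start with a line. But every line at $X$ has an arrowhead at $X$ in $\mathcal H$. Since $X$ lies on no undirected edge, $\mathcal H$ is ancestral.

To apply Lemma 3, suppose that a minimal collider path $\pi$ of $\mathcal H$ is not a collider path of $\mathcal M$. Then $X$ is a non-endpoint of $\pi$, and $\pi$ contains a line. Since all statements are regular, the arrowheads of $\mathcal H$ on non-lines belong to $\mathcal A$.

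If $\pi$ also contains a non-line, it has consecutive vertices $Z,U,Y$, in one of its two directions, with $ZU$ a non-line and $UY$ a line. Then $(U,Z)\in\mathcal A$, and $(Z,U)\in\mathcal A$ if $Z$ is a non-endpoint. By Lemma 1(b), omitting $U$ leaves a collider path, contrary to minimality.

So $\pi$ lies in the block of $X$. Its two parts ending at $X$ are collider paths of $\mathcal M$. By Lemma 1(c), both endpoints of $\pi$ are adjacent to $X$. As $X$ is simplicial, they are adjacent to each other, again contrary to minimality. $\square$

#### 3.2.2. Proof of Theorem 1

Number the rounds from $0$. Let $\mathcal A_t$ be the state at the start of round $t$, and let $\sigma_t$ be the statement selected in it.

**Lemma 5.** *On consistent input $\mathcal B$, Algorithm 1 is well defined and selects no vertex twice. It returns a MAG in $\mathcal C$ that agrees with $\mathcal B$ and has every selected statement.*

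**Proof.** We maintain the following invariant: $\mathcal A_t$ is stable, and some MAG in $\mathcal C$ contains $\mathcal A_t$ and agrees with $\mathcal B_t=\mathcal B\cup\{\sigma_0,\dots,\sigma_{t-1}\}$. It holds for $t=0$.

By Lemma 2(b), a previously selected vertex lies on no line, and its statement in $\mathcal B_t$ is regular. Hence it is not selected again. The vertex required in Step 2 exists by Lemma 1(d).

In a round of type 1 or 2, the witnessing MAG already has $\sigma_t$. In a round of type 0, all statements of $\mathcal B_t$ are regular. Repeated use of Lemma 4(a) then gives a witness all of whose statements are regular. If the round selects a default, Lemma 4(b) gives a witness that also has this default.

In each case the selected statement is directed, because it is irregular or its vertex is active. Lemma 2 therefore preserves the invariant.

In the returning round, every expected arrowhead belongs to $\mathcal A_t$. The witness with only regular statements is then equal to $\mathcal A_t$. $\square$

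The next lemma is the reason for selecting irregular statements from the top downwards. It says that decisions at other vertices cannot account for a surplus arrowhead at a top vertex.

**Lemma 6.** *Let $s\le t$ be rounds of a run. Let $\mathcal N\in\mathcal C$ contain $\mathcal A_s$ and have $\sigma_s,\dots,\sigma_{t-1}$, none of which is at $X$. If $X$ is top in $\mathcal N$ relative to $\mathcal A_s$, then $\mathcal N(X)$ is irregular relative to $\mathcal A_t$.*

**Proof.** Apply Lemma 4(a) at $X$, relative to $\mathcal A_s$, to obtain $\mathcal H\in\mathcal C$. This MAG contains $\mathcal A_s$ and still has $\sigma_s,\dots,\sigma_{t-1}$. By Lemma 2(a), it contains $\mathcal A_t$.

Let $(X,Y)$ be a deleted arrowhead, so that $(X,Y)\notin\mathcal A_t$. If $X$ is active for $\mathcal A_s$, then $XY$ is not a line of $\mathcal A_s$, hence not a line of $\mathcal A_t$. Otherwise $\mathcal H$ has no arrowhead at $X$, so $X$ is inactive for $\mathcal A_t$. In both cases $(X,Y)$ is surplus relative to $\mathcal A_t$. $\square$

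**Lemma 7.** *Suppose the run on $\mathcal B$ returns $(\mathcal M,\mathcal E)$, and let $\mathcal E\subseteq\mathcal B'\subseteq\mathcal M(\mathbf V)$. Then the run on $\mathcal B'$ is identical.*

**Proof.** Suppose the two runs agree before round $s$.

First assume that $\mathcal M$ has an irregular statement relative to $\mathcal A_s$, and let the largest one be at $X$. Then $X$ is top and was not selected before round $s$. We claim that $\mathcal M(X)\in\mathcal E$.

If not, the run on $\mathcal B$ either selects $X$ in a round $t\ge s$ of type 0, or never selects it. In the second case let $t$ be the returning round, so that $\mathcal M=\mathcal A_t$. Either way $\mathcal M(X)$ is regular relative to $\mathcal A_t$, contrary to Lemma 6. So $\mathcal M(X)$ belongs to both inputs, and both runs select it.

Now assume that all statements of $\mathcal M$ are regular. Both runs return, or both examine the same vertex $X$. If $\mathcal M(X)=\delta(X)$, both rounds have type 0. Otherwise, by Lemma 5, the round on $\mathcal B$ has type 1. Then $\mathcal M(X)\in\mathcal E\subseteq\mathcal B'$, and both runs select it. $\square$

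Let $\sigma$ be an exception at $X$ selected in round $t$. For type 1, let $\sigma^-$ be the default $\delta(X)$. For type 2, let $\sigma^-$ be $\sigma$ without its surplus arrowheads. Both are taken relative to $\mathcal A_t$. Thus $\sigma^-\ne\sigma$, and $\sigma^-$ is regular relative to $\mathcal A_t$.

**Lemma 8.** *Let $\sigma$ be an exception selected in round $t$ of the run of $\mathcal N$. Replacing $\sigma$ by $\sigma^-$ gives a MAG $\mathcal N'\in\mathcal C$. Its run agrees with that of $\mathcal N$ before round $t$ and has a smaller key in round $t$.*

**Proof.** Let $\sigma$ be at $X$. By Lemma 4, $\mathcal N'$ is in $\mathcal C$ and contains $\mathcal A_t$. It also has $\sigma_0,\dots,\sigma_{t-1}$.

Suppose the runs agree before round $s<t$. By Lemma 6, $X$ is not top in $\mathcal N'$ relative to $\mathcal A_s$. So the largest irregular statement of $\mathcal N'$, if there is one, is not at $X$. The same is true of $\mathcal N$, since round $s$ does not select $X$.

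The two MAGs agree outside $X$. Hence they have the same largest irregular statement, or neither has any. In the latter case, both runs examine the same vertex, which is not $X$. Thus the runs agree in round $s$.

If round $t$ has type 2 for $\mathcal N$, all irregular statements of $\mathcal N'$ in that round are smaller than $\sigma$. If it has type 1 for $\mathcal N$, it has type 0 for $\mathcal N'$. In both cases the key decreases. $\square$

**Proof of Theorem 1.** By Lemma 5, the run of $\mathcal M$ returns $\mathcal M$. Distinct MAGs therefore have distinct runs, and the lexicographic comparison of runs is a total order.

Apply Lemma 7 to the run on $\mathcal B$ and to the run of $\mathcal M$. It shows that the run on $\mathcal B$ returns $\mathcal M$ exactly when $\mathcal E(\mathcal M)\subseteq\mathcal B\subseteq\mathcal M(\mathbf V)$, and that its second output is then $\mathcal E(\mathcal M)$.

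We next show that $\mathcal M$ precedes every other $\mathcal M'$ that agrees with $\mathcal E(\mathcal M)$. Consider the first round in which their runs differ.

- If it has type 0 for $\mathcal M$, the key of $\mathcal M$ is the smallest possible.
- If it has type 1 for $\mathcal M$, the selected statement also belongs to $\mathcal M'$. The keys differ, so the round has type 2 for $\mathcal M'$.
- If it has type 2 for $\mathcal M$, the selected statement is an irregular statement of $\mathcal M'$. The run of $\mathcal M'$ therefore selects a larger one.

Hence the algorithm returns the first MAG that agrees with its input. This proves (Unique). There are at most $d+1$ rounds, each taking polynomial time, which proves (Efficient).

For (Independent), let $\mathcal M^{\mathcal U}$ be obtained by replacing the exceptions in a nonempty set $\mathcal U\subseteq\mathcal E(\mathcal M)$. Let $\sigma\in\mathcal U$ be the one selected first, say in round $t$. We claim that $\mathcal M^{\mathcal U}$ is in $\mathcal C$, and that its run first differs from that of $\mathcal M$ in round $t$, where its key is smaller.

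Let $\mathcal N=\mathcal M^{\mathcal U\setminus\{\sigma\}}$, with $\mathcal M^{\emptyset}=\mathcal M$. By induction on $|\mathcal U|$, the graph $\mathcal N$ is in $\mathcal C$ and its run agrees with that of $\mathcal M$ through round $t$. In particular, both runs define the same $\sigma^-$. Lemma 8 applied to $\mathcal N$ proves the claim. $\square$

#### 3.2.3. Proof of Corollary 1

We use two standard facts [10]. An order of the facets is a shelling if and only if every facet $F$ has a subset $R(F)$ such that the faces of $F$ lying in no earlier facet are exactly those containing $R(F)$. The complex is then homotopy equivalent to a wedge of spheres, one for each facet with $R(F)=F$.

Property (Unique) gives the shelling, with $R=\mathcal E$. Suppose there is no selection bias and $\mathcal E(\mathcal M)=\mathcal M(\mathbf V)$. At each vertex, one of $\sigma$ and $\sigma^-$ has a tail. Choosing such a statement everywhere gives a MAG by (Independent). Every vertex of this MAG has a child, contrary to acyclicity. So the wedge has no spheres. $\square$

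#### 3.2.4. Proof of Theorem 2

Property (Independent) gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3)$\Rightarrow$(4) are immediate.

Assume (4). Choose a member $\mathcal B$ of the family whose first agreeing MAG $\mathcal M$ is as late as possible. Then $\mathcal E(\mathcal M)\subseteq\mathcal B$. Suppose some $X\in\mathbf T$ carries no exception, and let $\mathcal B'$ be a member differing from $\mathcal B$ exactly at $X$. The first MAG agreeing with $\mathcal B'$ agrees with $\mathcal E(\mathcal M)$ and differs from $\mathcal M$. By (Unique) it is later than $\mathcal M$, a contradiction. This proves (1).

It follows that $|\mathcal E(\mathcal M)|\le\kappa$ for all $\mathcal M$, which gives the upper bound in the min–max formula.

For the lower bound, take the $2^\kappa$ MAGs given by (2) for a largest free set $\mathbf T$. Let $\mathcal M$ be the last of them under $\lhd$. If $\mathcal B\subseteq\mathcal M(\mathbf V)$ omits a vertex of $\mathbf T$, an earlier one of these MAGs also agrees with $\mathcal B$. So selecting $\mathcal M$ requires at least $\kappa$ statements. $\square$

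#### 3.2.5. Proof of Proposition 1

Here $\mathcal A_0=\emptyset$, and the skeleton is chordal by Lemma 1(d). There are no unshielded colliders. Hence, in any MAG in $\mathcal C$, a vertex $X$ and all $Y$ with an arrowhead $(X,Y)$ form a clique.

*Lower bound.* Order the maximal cliques $\mathbf K_1,\dots,\mathbf K_r$ as in Section 2. Let $\mathbf R_i$ be the nonempty set of vertices that first appear in $\mathbf K_i$, and pick $Z_i\in\mathbf R_i$. If $X\in\mathbf R_i$ has a neighbor $Y\in\mathbf R_j$ with $j<i$, the first clique containing both must be $\mathbf K_i$. Thus $Y\in\mathbf K_i$.

Direct all edges from $\mathbf R_j$ to $\mathbf R_i$ for $j<i$. Make the edges inside $\mathbf R_i$ bi-directed, except that each $X\in\mathbf R_i\setminus\{Z_i\}$ may independently choose $X\to Z_i$ or $X\leftrightarrow Z_i$.

All these graphs are ancestral. The non-endpoints of a collider path lie in one $\mathbf R_i$, so its endpoints lie in $\mathbf K_i$ and are adjacent. By Lemma 3, all the graphs are in $\mathcal C$. Hence $\kappa\ge d-r$.

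*Upper bound.* Fix $\mathcal M\in\mathcal C$ and a maximal clique $\mathbf K$. We find a vertex $X\in\mathbf K$ that carries no exception and has arrowheads on all its edges inside $\mathbf K$. By maximality these are all the arrowheads at $X$, so $X$ determines $\mathbf K$. This gives $|\mathcal E(\mathcal M)|\le d-r$, and Theorem 2 finishes the proof.

In the run of $\mathcal M$, call a nonempty set $\mathbf L\subseteq\mathbf K$ *terminal* in round $t$ if $(Y,Z)\in\mathcal A_t$ for all $Y\in\mathbf L$ and $Z\in\mathbf K\setminus\mathbf L$. We show that every round has a terminal set containing no earlier exception. In round $0$, take $\mathbf K$.

Let $\mathbf L$ be a minimal such set in round $t$. The vertices reachable from any $Y\in\mathbf L$ by forward walks inside $\mathbf K$ form a terminal subset of $\mathbf L$, hence all of $\mathbf L$. By (S1), every edge inside $\mathbf L$ is a line.

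The set $\mathbf L$ also serves in the next round, unless round $t$ selects an exception $\sigma$ at some $X\in\mathbf L$. In that case $X$ has a child in $\mathbf K$. Otherwise the arrowheads of $\sigma$ would be exactly those inside $\mathbf K$, all of which are expected. The round would have type 1, and $\delta(X)$ would have strictly more arrowheads. Since $\delta(X)$ occurs in a MAG by Lemma 4(b), this would contradict the maximality of $\mathbf K$.

The child lies in $\mathbf L$, because $\mathbf L$ is terminal. By Lemma 2(c), the set $(\mathbf L\cap\mathbf D(\sigma))\setminus\{X\}$ serves in round $t+1$.

The last round has no lines, so there a minimal set consists of one vertex, as required. $\square$

#### 3.2.6. Proof of Proposition 2

Let $G$ be a graph on $B_1,\dots,B_n$ with clique number $\omega$. Form a mixed graph with the following edges:

- $B_j\leftrightarrow B_k$ for every edge of $G$;
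- $R_j\to B_j$ for every $j$;
- $W\to X_0\leftarrow W'$ and $X_0\to X_1\to\dots\to X_n$;
- $X_i\to B_j$ for all $i\ge0$ and all $j$.

This graph is ancestral. The $B_j$ have no children, and the only other collider is $W\to X_0\leftarrow W'$. So no inducing path has a non-endpoint, and the graph is a MAG.

Unshielded triples force all marks at the $B_j$, all marks at $X_0$, and the chain $X_0\to\dots\to X_n$. A member of the MEC is therefore described by the marks at the $n+2$ vertices of degree one, and by the sets
$$\mathbf C_i=\{B_j:X_i\leftrightarrow B_j\},\qquad 1\le i\le n.$$
Each $\mathbf C_i$ is a clique of $G$, since no new unshielded collider may appear. Ancestrality gives $\mathbf C_1\subseteq\dots\subseteq\mathbf C_n$.

Conversely, any such cliques, with any marks at the vertices of degree one, give an ancestral graph. If $X_i$ with $i\ge1$ is a non-endpoint of a collider path, its neighbors on the path are two vertices of $\mathbf C_i$, or one such vertex and the endpoint $X_{i-1}$. In both cases $X_i$ can be omitted. Thus minimal collider paths use no new arrowhead at a non-endpoint, and Lemma 3 applies. This describes the MEC, and hence $\mathcal P$, explicitly. No member has an undirected edge.

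Suppose $k$ of the vertices $X_1,\dots,X_n$ form a free set. The union of the two cliques allowed at one of them lies in the intersection of the two allowed at the next. So the last has a clique of size at least $k$, and $k\le\omega$.

For equality, list a largest clique. For $i\le\omega$, let $\mathbf C_i$ consist of its first $i-1$ or its first $i$ vertices. For $i>\omega$, let $\mathbf C_i$ be the whole clique. Hence $\kappa=n+2+\omega$, and computing $\omega$ is NP-hard. $\square$

## 4. Application 1: counting and transforming MAGs

### 4.1. Our results

Let $N(\mathbf S)$ be the number of consistent pieces of local BK on $\mathbf S$. In the active learning framework of [1], this is the number of possible outcomes of intervening separately on each variable in $\mathbf S$. Thus $N(\emptyset)=1$ and $N(\mathbf V)=|\mathcal C|$.

**Corollary 2.** *For every $\mathbf T\subseteq\mathbf V$,*
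$$h(\mathbf T):=\sum_{\mathbf S\subseteq\mathbf T}(-1)^{|\mathbf T\setminus\mathbf S|}N(\mathbf S)\ \ge\ 0,$$
*with strict inequality exactly when $\mathbf T$ is free. In particular,*
$$N(\mathbf S\cup\mathbf T)+N(\mathbf S\cap\mathbf T)\ge N(\mathbf S)+N(\mathbf T),$$
*and the values of $N$ on sets of size at most $\kappa$ determine all its values. Without selection bias, $\sum_{\mathbf S\subseteq\mathbf V}(-1)^{|\mathbf S|}N(\mathbf S)=0$.*

So the number of distinguishable outcomes has increasing returns in the set of experiments. For the two DAGs on one edge, the sum defining $h$ equals $-1$.

**Example 2.** Let $\mathcal P$ have vertices $A,B,U,W$, with all pairs except $A,B$ joined by ${\circ\!\!-\!\!\circ}$, and assume no selection bias. Proposition 1 gives $\kappa=2$. Direct counting gives the following values, and the others follow by symmetry.

| Set | $\emptyset$ | $A$ | $U$ | $A,B$ | $A,U$ | $U,W$ |
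|---|---|---|---|---|---|---|
| $N$ | 1 | 4 | 6 | 7 | 12 | 17 |
| $h$ | 1 | 3 | 5 | 0 | 3 | 6 |

Hence $|\mathcal C|=1+2\cdot3+2\cdot5+0+4\cdot3+6=35$, in agreement with the enumeration in [6, Figure 1].

Next, call two MAGs *neighbors* if their statements differ at exactly one vertex.

**Corollary 3.** *Let $\mathcal B$ be consistent, and let $\mathcal C_{\mathcal B}$ be the set of MAGs in $\mathcal C$ that agree with it.*

*(a) Every MAG in $\mathcal C_{\mathcal B}$ except the first has an earlier neighbor in $\mathcal C_{\mathcal B}$. In particular, $\mathcal C_{\mathcal B}$ is connected.*

*(b) Let $g(\mathcal M,\mathcal M')=-g(\mathcal M',\mathcal M)$ be real numbers assigned to neighbors in $\mathcal C_{\mathcal B}$. Suppose $g$ sums to zero around every closed walk along which at most two vertices change their statements. Then $g(\mathcal M,\mathcal M')=f(\mathcal M')-f(\mathcal M)$ for some function $f$.*

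With selection bias, single mark changes do not connect the class [8]. For example, none is possible in an undirected triangle. Part (a) shows that changes at a single variable do connect it, under any local BK.

Part (b) applies when a prior for a sampler is specified through log-odds between neighbors. These odds come from one distribution on MAGs as soon as they are coherent for every two variables with the others held fixed.

### 4.2. Proofs for Section 4.1

**Proof of Corollary 2.** By (Unique), taking the first agreeing MAG is a bijection from consistent local BK on $\mathbf S$ to the MAGs whose exceptions all lie in $\mathbf S$. By Möbius inversion, $h(\mathbf T)$ counts the MAGs whose exceptions have vertex set exactly $\mathbf T$. Theorem 2 tells us when this count is positive.

The inequality for $N$ and the claim about sets of size at most $\kappa$ follow from $N(\mathbf S)=\sum_{\mathbf T\subseteq\mathbf S}h(\mathbf T)$. Without selection bias, $h(\mathbf V)=0$ by Section 3.2.3. $\square$

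**Proof of Corollary 3.** (a) If $\mathcal M$ is not first, (Unique) gives an exception outside $\mathcal B$. Replace it by its alternative.

(b) Define $f$ in the order of the ranking, starting from $0$. For a later $\mathcal M$, choose an earlier neighbor $\mathcal M_1$ and put $f(\mathcal M)=f(\mathcal M_1)+g(\mathcal M_1,\mathcal M)$. We must check that any other earlier neighbor $\mathcal M_2$ gives the same value.

Let $\mathcal M_1$ and $\mathcal M_2$ differ from $\mathcal M$ at $X$ and $Y$, respectively. Apply (a) to the BK $\mathcal M(\mathbf V\setminus\{X,Y\})$, which contains $\mathcal B$. It gives descending walks from $\mathcal M_1$ and $\mathcal M_2$ to a common MAG.

Together these form a walk from $\mathcal M_1$ to $\mathcal M_2$ through MAGs earlier than $\mathcal M$. By induction, $g$ sums to $f(\mathcal M_2)-f(\mathcal M_1)$ along it. Closing the walk through $\mathcal M$ changes only $X$ and $Y$, so the total is zero. This is the required equality. $\square$

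## 5. Application 2: predicting unperformed experiments

### 5.1. The learning framework

Let $\mathcal M^*\in\mathcal C$ be the true MAG, and let $\mu$ be an unknown distribution on $\mathbf V$. We draw $X_1,\dots,X_m$ independently from $\mu$ and learn each $\mathcal M^*(X_i)$. We then predict a statement at every vertex. The *error* is the $\mu$-probability of a vertex at which the prediction is wrong.

Without selection bias, a correct statement at $X$ gives the correct descendants of $X$ by Lemma 2. A correct prediction thus tells us which variables an intervention on $X$ can affect.

Identification alone can be of no help here. Suppose the true graph is a star directed away from its center, and $\mu$ is supported on the leaves. The mark at an untested leaf is never identifiable, because that leaf could be the root. Yet $\kappa=1$ by Proposition 1.

**Theorem 3.** *Let $\kappa\ge1$, and predict with the MAG that Algorithm 1 returns on the observed statements.*

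*(a) For all $\mu$ and $\mathcal M^*$, the expected error is at most $\kappa/(m+1)$.*

*(b) If $2\kappa$ divides $m$, the error exceeds $\varepsilon$ with probability at most $4^\kappa e^{-\varepsilon m/2}$.*

*(c) If $m\ge\kappa$, every prediction method has, for some $\mu$ and $\mathcal M^*$, expected error at least*
$$\frac{\min(\kappa,d-1)}{2e\,(m+1)}.$$
*This includes randomized methods and methods whose predictions do not form a MAG.*

Without selection bias, $\kappa\le d-1$ by Corollary 2, so (a) and (c) differ by the factor $2e$. With selection bias they differ by at most $4e$.

### 5.2. Proof of Theorem 3

Given Theorems 1 and 2, the arguments are standard. Part (a) uses the leave-one-out method [22], and part (b) uses the block argument of Bousquet et al. [23].

(a) Draw $m+1$ vertices, and let $\mathcal M$ be the first MAG that agrees with their statements. Omit one draw. If its vertex carries no exception of $\mathcal M$, or occurs in another draw, the output is still $\mathcal M$ by (Unique). The omitted draw is then predicted correctly. So at most $\kappa$ of the $m+1$ omissions cause a mistake, and the bound follows by exchangeability.

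(b) Split the sample into $2\kappa$ equal groups. Some $\kappa$ groups contain all the exceptions. By (Unique), the output equals the output on these groups alone, and it is correct on the other $m/2$ draws.

For a fixed choice of $\kappa$ groups, the probability that their output has error above $\varepsilon$ and is correct on the other draws is at most $(1-\varepsilon)^{m/2}$. There are at most $4^\kappa$ choices.

(c) Let $\mathbf T$ be a free set of size $k=\min(\kappa,d-1)$. Choose $\mathcal M^*$ uniformly from the $2^k$ MAGs in Theorem 2(2). Let $\mu$ give mass $1/(m+1)$ to each vertex of $\mathbf T$ and the remaining mass to one vertex outside $\mathbf T$.

Each vertex of $\mathbf T$ is missed by the sample with probability $(1-\frac1{m+1})^m\ge1/e$. When it is missed, its two statements are equally likely given the data. The expected error, averaged over $\mathcal M^*$, is therefore at least $k/(2e(m+1))$. Some $\mathcal M^*$ attains this bound. $\square$

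## 6. Conclusion

We have shown that every Markov equivalence class of MAGs can be ranked so that each member has a unique minimal explanation by local BK. The explanations can be found in polynomial time, and their worst-case size is exactly the number of variables that can vary independently. The ranking gives counting identities, a stronger form of connectivity, and an optimal rate for predicting local structures.

All the results assume that the PAG and the BK are correct. It remains open whether the prediction guarantee can be attained efficiently when some statements are wrong, and how well $\kappa$ can be approximated.

## Appendix A. Proofs of Lemmas 1–3

### A.1. Proof of Lemma 1

*Stability of $\mathcal A_0$.* Condition (S0) is clear. For (S2), let $(X,Z)\in\mathcal A_0$ and let $XY$ be a line. A tail of $\mathcal P$ at $X$ on $XY$ would force $X\to Y$ in every member of the MEC, so that $(Y,X)\in\mathcal A_0$. Hence the mark is a circle, and (F2) applies.

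For (S1), take a counterexample with a shortest forward walk $V_0,\dots,V_m$ and $(V_0,V_m)\in\mathcal A_0$. The walk is a path, and $m\ge2$. If $\mathcal P$ had a tail at $V_i$ on every edge $V_iV_{i+1}$, the arrowhead at $V_0$ would force the path to be directed in every member. This is impossible.

Let $i$ be the first index at which that mark is a circle. If $i=0$, (F2) gives $(V_1,V_m)\in\mathcal A_0$, a shorter counterexample. If $i>0$, then $V_{i-1}\to V_i$ in $\mathcal P$. By (F2), omitting $V_i$ leaves a forward walk, again a shorter counterexample.

(a) Suppose a closed forward walk steps from $U$ to $W$ and $(W,U)\in\mathcal A$. The rest of the walk is forward from $W$ to $U$, contrary to (S1). Also, two vertices of a block are joined by forward walks in both directions, so an edge between them is a line. These arguments use only (S1).

(b) By (S2), $Z$ and $Y$ are adjacent. If $(Y,Z)\notin\mathcal A$, the walk $X,Y,Z$ violates (S1). If $(Z,X)\in\mathcal A$ and $(Z,Y)\notin\mathcal A$, the walk $Z,Y,X$ does.

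(c) Otherwise a minimal collider subsequence has a non-endpoint. This puts an arrowhead of $\mathcal A_0$ on a line.

(d) Take $\mathcal M\in\mathcal C$ containing $\mathcal A$, and a chordless cycle of length at least four in an active block. Each edge of the cycle has an arrowhead in $\mathcal M$. By (c), the cycle has no collider. It is therefore a directed cycle, which is impossible. $\square$

### A.2. Proof of Lemma 2

In a MAG in $\mathcal C$ that has $\sigma$, every tail at $X$ is on a directed edge. Consider the walks that leave $X$ through a tail of $\sigma$ and on which every consecutive triple is an unshielded non-collider. They are directed in all these MAGs. Conversely, a shortest directed path from $X$ to another vertex is such a walk, by (T). So $\mathbf D=\mathbf D(\sigma)$ does not depend on the MAG, and a search over ordered edges finds it.

For $\mathbf U\subseteq\mathbf V$, let $\partial\mathbf U$ consist of the arrowheads $(Y,Z)$ on edges with $Y\in\mathbf U$ and $Z\notin\mathbf U$. Start with
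$$\mathcal A'=\mathcal A\cup\partial\mathbf D\cup\partial(\mathbf D\setminus\{X\}).$$
In a MAG in $\mathcal C$ that has $\sigma$, every tail at a vertex of $\mathbf D$ leads to a child in $\mathbf D\setminus\{X\}$. This gives (a). The arrowheads of $\sigma$ belong to $\partial\mathbf D$ by ancestrality, and $(Y,X)\in\mathcal A'$ for every child $Y$ of $X$. This gives (b), and (c) is immediate. Condition (S1) holds because a forward walk for $\mathcal A'$ is forward for $\mathcal A$ and cannot leave $\mathbf D$ or $\mathbf D\setminus\{X\}$.

While (S2) fails, take the first violation: an arrowhead $(U,Z)\in\mathcal A'$ and a line $UY$ with $Z,Y$ non-adjacent. Let $\mathbf K$ be the block of $U$, and let $\mathbf W$ be the set of neighbors of $Z$ in $\mathbf K$. By (S1), $Z\notin\mathbf K$ and $(U',Z)\in\mathcal A'$ for every $U'\in\mathbf W$. Add $(Y',U')$ for every line $U'Y'$ with $U'\in\mathbf W$ and $Y'\in\mathbf K\setminus\mathbf W$.

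The triple $Z,U',Y'$ is an unshielded non-collider, because $(U',Y')\notin\mathcal A_0$. Every MAG in $\mathcal C$ containing the old set therefore has $U'\to Y'$. So (a) is preserved.

Condition (S1) is preserved for the old arrowheads, since no forward walk is created. Suppose a forward walk leads from $Y'$ to $U'$ after the step. With the old line $U'Y'$, it forms a closed forward walk for the old set. By the proof of Lemma 1(a), it consists of old lines. It must then step from $\mathbf K\setminus\mathbf W$ to $\mathbf W$ along one of them, which a new arrowhead forbids.

Each step removes a line, so the process ends in polynomial time. The final set satisfies (S1) and (S2), and it satisfies (S0) by (a). We take it as $\mathcal A[\sigma]$. $\square$

### A.3. Proof of Lemma 3

Fix a MAG $\mathcal M$ of the MEC. Its minimal collider paths are collider paths of $\mathcal H$, because $\mathcal A_0\subseteq\mathcal H$.

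A minimal collider path $\pi$ of $\mathcal H$ is a collider path in some member of the MEC. By (F1), it has a subsequence that is a minimal collider path of $\mathcal M$. This subsequence is a collider path of $\mathcal H$, so it equals $\pi$.

Conversely, a minimal collider path of $\mathcal M$ has a subsequence that is minimal in $\mathcal H$, hence in $\mathcal M$, and so equals it. Thus $\mathcal H$ and $\mathcal M$ have the same minimal collider paths. By (F1), it remains to show that $\mathcal H$ is maximal.

Suppose not. Choose a smallest vertex set $\mathbf W$ such that the induced graph $\mathcal H[\mathbf W]$ has an inducing path $\pi=\langle V_0,\dots,V_m\rangle$ with non-adjacent endpoints. Every vertex of $\mathbf W$ is then an ancestor of an endpoint in $\mathcal H[\mathbf W]$. We may take $\pi$ minimal, so it is also a collider path of $\mathcal M$.

Since $\mathcal M$ is maximal, some non-endpoint of $\pi$ is an ancestor of neither endpoint in $\mathcal M$. Follow directed edges of $\mathcal M[\mathbf W]$ from it to a vertex $Q$ with no child in $\mathcal M[\mathbf W]$. Then $Q\notin\{V_0,V_m\}$. There is an arrowhead at $Q$, so all edges of $\mathcal M[\mathbf W]$ at $Q$ have arrowheads at $Q$.

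In $\mathcal H[\mathbf W]$, the vertex $Q$ has a child $C$. Every parent $U$ of $Q$ in that graph is adjacent to $C$. Otherwise $U,Q,C$ would be an unshielded collider in $\mathcal M$ but not in $\mathcal H$. By (T), $U\to C$ in $\mathcal H$.

Consequently, every vertex of $\mathbf W\setminus\{Q\}$ is still an ancestor of $V_0$ or $V_m$ in $\mathcal H[\mathbf W\setminus\{Q\}]$. By the choice of $\mathbf W$, the vertex $Q$ lies on $\pi$, say $Q=V_j$.

Let $i<j$ be the largest index such that $i=0$ or $V_i$ is not a parent of $C$ in $\mathcal H$. Then $V_{i+1},\dots,V_j$ are parents of $C$. Also $C\ne V_i$, since the edge $V_iV_{i+1}$ has an arrowhead at $V_{i+1}$.

In $\mathcal M$, the sequence $V_i,\dots,V_j,C$ is a collider path. A minimal collider subsequence of it is a collider path of $\mathcal H$. It has no non-endpoint, because the last one would be a parent of $C$ in $\mathcal H$. So $V_i$ and $C$ are adjacent, and $V_i\ {*\!\!\to}\ C$ in $\mathcal H$ by (T). If $i>0$, this edge is bi-directed.

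Symmetrically, there is $l>j$ with $V_l\ {*\!\!\to}\ C$ in $\mathcal H$, and this edge is bi-directed if $l<m$. The walk
$$V_0,\dots,V_i,\ C,\ V_l,\dots,V_m$$
avoids $Q$ and has a collider at every interior position. Cutting out the parts between repeated vertices gives a collider path from $V_0$ to $V_m$. This path is inducing in $\mathcal H[\mathbf W\setminus\{Q\}]$, contrary to the choice of $\mathbf W$. $\square$
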